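# Inheritance without Independence in Random Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-worlds method derives degrees of belief from first-order, statistical and default information. Bacchus, Grove, Halpern and Koller proved that under this method an individual inherits the statistics of a class, provided that no other reference class splits that class and that the queried property is mentioned only in the statistics. We replace both provisos by a weaker condition on paths in a graph obtained from the knowledge base. The resulting theorem covers evidence that is relevant but favorable, and it yields an inheritance rule with preemption for arbitrary hierarchies of defaults and universal implications. It extends to tuples when all but one part of the vocabulary is used only atomically.

We also find the best inheritance bounds that hold over all first-order instances of a system of statistical rules. Here we assume that the rules are consistent, that each reference class uses one part of the vocabulary, and that many individuals share the evidence. These bounds are computable algebraic numbers. Finally, an example with four unary predicates shows that random worlds does not validate ordinary inheritance along directed paths.

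## 1 Introduction

Suppose a physician knows that Eric has jaundice, and that at least 80% of jaundiced patients have hepatitis. She then learns that hepatitis usually produces a fever, that travelers are often exposed to the disease, and that Eric is a feverish traveler. None of this is irrelevant, but all of it points the same way. We would expect her degree of belief that Eric has hepatitis to remain at least 0.8.

The *random-worlds method* of Bacchus, Grove, Halpern and Koller [BGHK96] assigns such degrees of belief by counting finite models of the knowledge base. Its main general result is an inheritance theorem [BGHK96, Theorem 5.16], which does not apply to the physician. The class of exposed people may split the class of jaundiced patients, and hepatitis is itself used as a reference class. Each of these violates a hypothesis of the theorem. The authors ask for a result that lets the queried property occur elsewhere in the knowledge base. They also leave open a general inheritance theorem for hierarchies of defaults and universal implications.

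This paper addresses both questions. We associate with a knowledge base a graph whose vertices are properties and their negations. A path from an individual $c$ to $\neg\varphi$ is a possible argument against $\varphi(c)$. Our main result, Theorem 4.1, says that $c$ inherits a lower bound on the frequency of $\varphi$ from a class $\psi_0$ containing it whenever every such path is *blocked*. A path is blocked if it contradicts itself, uses a property that $c$ is believed to lack, or uses a property that is typical of $\psi_0$ anyway. Paths in favor of $\varphi(c)$ are unrestricted. The theorem comes from an inequality that holds at every finite domain size, and it allows function symbols, predicates of any arity and nested statistics.

A criterion stated in terms of a graph makes little use of the numbers in the knowledge base. Our second result, Theorem 5.1, uses them fully. Take a consistent system of statistical rules in which each reference class uses one part of the vocabulary, and assume that many individuals share the evidence about $c$. We determine the greatest lower bound on the degree of belief that holds whatever first-order theories describe the separate parts.

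Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 presents the path criterion and its consequences, and Section 5 the sharp bounds. Section 6 describes the limits of the results, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Irrelevance and inheritance

### 2.1 Reference classes

Two theorems of [BGHK96] are our starting point. In each, the knowledge base $KB$ entails that the proportion $\|\varphi\mid\psi_0\|_x$ lies in $[\alpha,\beta]$ for all small tolerances. The conclusion is that the degree of belief in $\varphi(c)$, if it exists, lies in $[\alpha,\beta]$.

The *direct inference theorem* (their Theorem 5.6) assumes that $KB=\psi_0(c)\wedge KB'$, where $c$ does not occur in $KB'$, $\psi_0(x)$ or $\varphi(x)$. It holds also for tuples of distinct constants.

The *inheritance theorem* (their Theorem 5.16) allows further information about $c$. Call $\psi$ a *reference class* if $\|\varphi\mid\psi\|_x$ occurs in $KB$. The hypotheses are:

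- (a) $KB$ entails $\psi_0(c)$.
- (b) For each reference class, $KB$ entails that it contains $\psi_0$, or entails that it is disjoint from $\psi_0$.
- (c) The symbols of $\varphi$ occur in $KB$ only on the left of the terms $\|\varphi\mid\psi\|_x$. As the proof there presupposes, they do not occur in $\psi_0$ or in the reference classes.
- (d) The constant $c$ does not occur in $\varphi(x)$.

Both theorems are proved by symmetry arguments within clusters of worlds, and we build on that idea.

The closest later work that we know of is by Koller and Halpern [KH96]. They trace irrelevance to a first-order form of independence, allow priors other than the uniform one, and give a procedure for determining when independence survives conditioning. Splitting the vocabulary into independent parts belongs to this line of work. Our criterion applies also when independence fails, since it tracks the direction in which the additional evidence acts.

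### 2.2 Default reasoning

Path-based theories of inheritance let specific information *preempt* an argument that passes through a more general class [Tou86, San86, HTT90]. They take preemption as a postulate, whereas here a form of it is derived. The propagation of signs through a graph appears in the inference graphs of Neufeld and Poole [NP88] and in Wellman's qualitative networks [Wel90]. There, conditional independence is part of the meaning of the graph. We assume no such independence.

For unary vocabularies, random worlds is closely tied to maximum entropy [PV89, GHK94]. Maximum-entropy default reasoning has been studied with one tolerance [GMP93] and with several [Wey95, BP99]. The rankings in Corollary 5.2 are a variant of Kern-Isberner's c-representations [KI01], with an extra free term for each part of the vocabulary. Quantifying over all of them parallels skeptical c-inference [BEK16].

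### 2.3 Discussion

Two of our techniques come from other fields. The main proof adapts cluster flips [Wol89, She05] and disagreement paths [vdB93] from statistical physics. The proof of Theorem 5.1 uses sign-compatible decompositions of integer vectors, as in [Gra75, HS90]. They give an entropy estimate that is uniform in the sizes of the classes. We need this uniformity because a first-order theory can make a class a vanishing fraction of the domain.

## 3 The formalism

### 3.1 The language and degrees of belief

We use the language of [BGHK96]: first-order logic with equality over a finite vocabulary, with proportion terms and approximate comparisons. A *world* is a structure with domain $\{1,\dots,N\}$. Comparisons are interpreted by a vector $\tau$ of positive tolerances. Write $|\theta|$ for the number of elements that satisfy $\theta(x)$. The *bound* $\|\theta\mid\psi\|_x\succeq_i\alpha$ holds if and only if
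$$|\psi\wedge\theta|\ \ge\ (\alpha-\tau_i)\,|\psi|.$$
An upper bound for $\theta$ is a lower bound for $\neg\theta$, and an approximate equality is a pair of bounds. The *default* $\psi\to\theta$ is the bound with $\alpha=1$.

We need two other facts about the semantics. Truth is invariant under isomorphism, and a closed term $\|\theta\mid\psi\|_x$ affects the truth of a sentence only through $|\psi\wedge\theta|$ and $|\psi|$.

Let $\Pr_N^\tau(\cdot\mid KB)$ be the uniform distribution on the worlds that satisfy $KB$. Knowledge bases are always assumed *eventually consistent*, meaning that such worlds exist for all small $\tau$ and all sufficiently large $N$. Put
$$\underline{\Pr}(\chi\mid KB)=\liminf_{\tau\to0}\ \liminf_{N\to\infty}\ {\Pr}_N^\tau(\chi\mid KB),$$
and define $\overline{\Pr}$ likewise with upper limits. The degree of belief $\Pr_\infty(\chi\mid KB)$ exists when the two agree, and is then their common value.

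### 3.2 The graph of a knowledge base

Split the vocabulary into disjoint *blocks*. Choose finitely many formulas with the one free variable $x$, called *features*, and assign each to a block that contains all its symbols. A *literal* is a feature or its negation. A *class* is built from literals by $\wedge$ and $\vee$. We negate a class by De Morgan's laws, so the literals of $\neg\theta$ are the negations of those of $\theta$.

**Definition 3.1:** A *presentation* of $KB$ is a choice of blocks and features, together with a way of writing $KB$, up to logical equivalence, as a conjunction of

1. bounds $\|\theta\mid\psi\|_x\succeq_i\alpha$;
2. *inclusions* $\forall x\,(\psi\Rightarrow\theta)$;
3. *background sentences*, each of which uses symbols from a single block, except inside certain *marked terms* $\|\theta\mid\psi\|_x$.

In all three cases $\psi$ and $\theta$ are classes. A bound or inclusion contributes the *link* $(\psi,\theta)$. A marked term contributes the two links $(\psi,\theta)$ and $(\psi,\neg\theta)$.

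Every knowledge base has a presentation with one block. The results are useful when there are more. We abbreviate the feature $x=c$ to $c$. A fact $\theta(c)$ can then be treated as an inclusion with link $(c,\theta)$.

A query involves three classes: a *subject* $\sigma$, usually $c$; a class $\psi_0$ to inherit from; and a property $\varphi$. These three and the sides of the links are the *listed* classes.

**Definition 3.2:** The *graph* of the presentation and query is the undirected graph on the literals with the following edges.

- (G1) For each link $(\psi,\theta)$, every literal of $\psi$ is adjacent to every literal of $\theta$, and every literal of $\neg\psi$ is adjacent to every literal of $\neg\theta$.
- (G2) If two distinct features belong to the same block or occur in the same listed class, then both literals of one are adjacent to both literals of the other.

A *path from $\sigma$ to $\theta$* is a simple path, possibly of one vertex, from a literal of $\sigma$ to a literal of $\theta$.

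In an ordinary inheritance hierarchy, each predicate and the constant $c$ form blocks of their own, and all links join literals. Only (G1) then applies. For instance, $\mathit{Penguin}\to\neg\mathit{Fly}$ joins $\mathit{Penguin}$ to $\neg\mathit{Fly}$, and $\neg\mathit{Penguin}$ to $\mathit{Fly}$.

Let $\mathrm{err}(\theta\mid\psi)$ be the expectation of $|\psi\wedge\neg\theta|/|\psi|$ under $\Pr_N^\tau(\cdot\mid KB)$, with $0/0=0$. We say that $\theta$ is *typical* of $\psi$, and write $\psi\rhd\theta$, if
$$\lim_{\tau\to0}\limsup_{N\to\infty}\mathrm{err}(\theta\mid\psi)=0.$$
This holds if $KB$ entails $\psi\to\theta$ or $\forall x(\psi\Rightarrow\theta)$. Also, $c\rhd\theta$ says exactly that $\Pr_\infty(\theta(c)\mid KB)=1$.

**Definition 3.3:** A literal $\ell$ is *refuted* if $\sigma\rhd\neg\ell$, and *preempted* if $\psi_0\rhd\ell$. A path is *blocked* if it contains a refuted literal, a preempted literal, or a literal together with its negation.

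## 4 Properties of random worlds

### 4.1 Specificity and inheritance

The idea is to compare $c$ with a random member $e$ of $\psi_0$. The statistics of $\psi_0$ describe $e$, so an argument against $\varphi(c)$ should matter only if it distinguishes $c$ from $e$. It turns out that it must do so at every step.

Draw a world from $\Pr_N^\tau(\cdot\mid KB)$, and then draw $e$ uniformly from $\psi_0$ in that world. Let $\Delta(\theta)$ be the probability that some path from $c$ to $\theta$ consists entirely of literals that are true of $c$ and false of $e$.

**Theorem 4.1:** *Fix a presentation of $KB$ in which $x=c$ is a feature, and let $\psi_0$ and $\varphi$ be classes. Suppose that $KB$ entails $\psi_0(c)$ and that, for all sufficiently small $\tau$, it entails $\|\varphi\mid\psi_0\|_x\in[\alpha,\beta]$.*

1. *For every such $\tau$ and every $N$ at which $KB$ is satisfiable,*
$$\alpha-\Delta(\neg\varphi)\ \le\ {\Pr}_N^\tau(\varphi(c)\mid KB)\ \le\ \beta+\Delta(\varphi).$$
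2. *If every path from $c$ to $\neg\varphi$ is blocked, then $\underline{\Pr}(\varphi(c)\mid KB)\ge\alpha$. If every path from $c$ to $\varphi$ is blocked, then $\overline{\Pr}(\varphi(c)\mid KB)\le\beta$.*

**Proof:** See the appendix. ∎

If $KB$ contains $\|\varphi\mid\psi_0\|_x\succeq_i\alpha$, the statistical hypothesis holds with $\alpha-\epsilon$ for every $\epsilon>0$. Part 2 therefore still gives the lower bound $\alpha$.

**Corollary 4.2:** *Assume the hypotheses of the inheritance theorem in Section 2.1, except for (b). For small $\tau$, the value $\Pr_N^\tau(\varphi(c)\mid KB)$, when defined, lies in $[\alpha-\delta,\beta+\delta]$, where $\delta$ is the probability that some reference class contains exactly one of $c$ and $e$.*

**Proof:** Put the symbols of $\varphi$ in one block and all other symbols in another. Take $\varphi$, $\psi_0$, $c$ and the reference classes as features. Then $KB$ is a single background sentence with marked terms $\|\varphi\mid\psi\|_x$. A path from $c$ can enter $\{\varphi,\neg\varphi\}$ only from a reference class or its negation. Hence $\Delta(\varphi)$ and $\Delta(\neg\varphi)$ are at most $\delta$. ∎

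Hypothesis (b) makes $\delta=0$, so the inheritance theorem of [BGHK96] is a special case. The next example violates both (b) and (c).

**Example 4.3:** Let the physician's knowledge base contain the following lower bounds.

| Reference class | Property | At least |
|---|---|---|
| *Jaun* | *Hep* | 0.8 |
| *Hep* | *Fever* | 0.9 |
| *Traveler* | *Exposed* | 0.4 |
| *Exposed* | *Hep* | 0.3 |
| *Traveler* | *Vaccinated* | 0.5 |
| *Vaccinated* | ¬*Hep* | 0.99 |

She also knows that Eric is a jaundiced, feverish, unvaccinated traveler. The neighbors of ¬*Hep* are ¬*Jaun*, ¬*Fever*, *Vaccinated* and ¬*Exposed*. The first three are refuted. The only other neighbor of ¬*Exposed* is ¬*Traveler*, which is refuted too. Thus $\underline{\Pr}(\mathit{Hep}(\mathit{Eric})\mid KB)\ge0.8$.

The conclusion survives if each predicate is replaced by a formula in a vocabulary of its own, with any background theory in that vocabulary. ∎

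### 4.2 Competing reference classes

The results on competing classes in [BGHK96] require the classes to be nested or almost disjoint. For one-sided statistics, any pattern of overlap can be allowed.

**Corollary 4.4:** *Let*
$$KB=KB'\wedge KB''\wedge\bigwedge_{i=1}^m\big(\|\varphi\mid\psi_i\|_x\succeq_i\alpha_i\big),$$
*where $KB''$ uses only symbols of $\varphi$, no symbol of $\varphi$ occurs in $KB'$ or in any $\psi_i$, and $c$ does not occur in $\varphi$. If $KB$ entails $\psi_i(c)$ for every $i$, then $\underline{\Pr}(\varphi(c)\mid KB)\ge\max_i\alpha_i$.*

**Proof:** Use the two blocks of Corollary 4.2, with links $(\psi_i,\varphi)$ and no marked terms. The neighbors of $\neg\varphi$ are the literals $\neg\psi_i$, all of which are refuted. Apply Theorem 4.1 with each $\psi_i$ as $\psi_0$. ∎

### 4.3 Inheritance hierarchies

Reasoning in a hierarchy takes several steps. We therefore need a version of the theorem in which the subject may be a class, and in which membership in $\psi_0$ is itself uncertain.

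**Theorem 4.5:** *Fix a presentation of $KB$ and classes $\sigma,\psi_0,\varphi$. Suppose that every path from $\sigma$ to $\neg\varphi$ is blocked.*

1. *If $\sigma\rhd\psi_0$ and $\psi_0\rhd\varphi$, then $\sigma\rhd\varphi$.*
2. *If $\sigma=c$ and $KB$ contains $\|\varphi\mid\psi_0\|_x\succeq_i\alpha$ with $\alpha\ge0$, then $\underline{\Pr}(\varphi(c)\mid KB)\ge\alpha\cdot\underline{\Pr}(\psi_0(c)\mid KB)$.*

**Proof:** See the appendix. ∎

Part 1 gives a sound polynomial-time procedure for any hierarchy of defaults and universal implications between literals, with or without cycles. Start with the statements $\psi\rhd\theta$ given by the links, together with $\ell\rhd\ell$. For each triple of literals $\sigma,\psi_0,\varphi$ with $\sigma\rhd\psi_0\rhd\varphi$, delete the vertices known to be refuted or preempted. If no path from $\sigma$ to $\neg\varphi$ remains, add $\sigma\rhd\varphi$. Repeat until nothing changes.

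If the links and facts involve no negation, there is no path from $c$ to a negated predicate. Defaults then chain along every directed path from $c$, and numerical lower bounds multiply along it.

**Example 4.6:** We adapt an example of Sandewall [San86]. Clyde is *Royal* and *African*, and the defaults are
$$\mathit{Royal}\to\mathit{Elephant},\qquad \mathit{African}\to\mathit{Elephant},\qquad \mathit{Elephant}\to\mathit{Gray},$$
$$\mathit{Royal}\to\neg\mathit{Gray},\qquad \neg\mathit{Gray}\to\mathit{Visible}.$$
Take $\psi_0=\mathit{Royal}$. A path from Clyde to *Gray* must arrive through *Elephant*, which is preempted, or through ¬*Royal*, which is refuted. So Clyde is not gray, with degree of belief 1. The only neighbor of ¬*Visible* is *Gray*, which is now refuted. A second application, with $\psi_0=\neg\mathit{Gray}$, shows that Clyde is visible. ∎

For hierarchies, the condition of Theorem 4.1 cannot be weakened using the links and facts alone. To state this, fix a set of links between literals of distinct unary predicates, and a set $F$ of literals with no complementary pair. Suppose that $\psi_0\in F$ and that $(\psi_0,\varphi)$ is a link. A *realization* is an eventually consistent knowledge base consisting of the facts $\ell(c)$ for $\ell\in F$, a bound or inclusion for each link, and sentences whose only vocabulary symbol is a single predicate.

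**Proposition 4.7:** *The following are equivalent.*

1. *For every $\alpha$, each realization in which $(\psi_0,\varphi)$ is a bound with value $\alpha$ satisfies $\underline{\Pr}(\varphi(c)\mid KB)\ge\alpha$.*
2. *Every path from $c$ to $\neg\varphi$ contains $\psi_0$, the negation of a member of $F$, or a complementary pair.*

**Proof:** The paths described in (2) are blocked, so (2) implies (1).

Suppose that the path $c,\ell_1,\dots,\ell_m=\neg\varphi$ violates (2). The $\ell_i$ involve distinct predicates, none of them that of $\psi_0$, and $\ell_1\in F$. Add the sentences $\exists!x\,\ell_i(x)$. For each edge $\ell_i\ell_{i+1}$, make a link that produces it an inclusion. Make $(\psi_0,\varphi)$ a default, and give every remaining link the bound 0.

An inclusion between finite sets of equal size is an equality. So every $\ell_i$ denotes $\{c\}$, and the knowledge base entails $\neg\varphi(c)$. To satisfy it, let each $\ell_i$ denote $\{c\}$ and each other member of $F$ denote the whole domain. Then $\|\varphi\mid\psi_0\|_x=1-1/N$, so the knowledge base is eventually consistent. Thus (1) fails. ∎

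### 4.4 Several individuals

An example in [BGHK96], with $\varphi(x,y)=\mathit{Hep}(x)\wedge\neg\mathit{Hep}(y)$, shows that the inheritance theorem fails for tuples in general. A restriction on the blocks restores it.

Replace $x$ and $c$ by $k$-tuples $\vec x$ and $\vec c$ in Section 3.2, so that classes are sets of tuples. Call a block *plain* if its symbols occur in background sentences only inside marked terms, and it consists of either

- one $k$-ary predicate $R$, whose only feature is $R(\vec x)$; or
- the $k$ distinct constants $\vec c$, whose only feature is $\vec x=\vec c$.

**Theorem 4.8:** *Theorems 4.1 and 4.5 hold for $k$-tuples, provided that at most one block is not plain.*

**Proof:** See the appendix. ∎

This contains the direct inference theorem. Take $\vec c$ as one block and all other symbols as another, with the single link $(\vec c,\psi_0)$. Every path out of $\vec c$ passes through $\psi_0$, which is preempted.

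It also extends the inheritance theorem to tuples whenever $\varphi(\vec x)$ is a Boolean combination of atoms $R(\vec x)$, where each $R$ is a $k$-ary predicate of the vocabulary. Give each $R$ a plain block and argue as in Corollary 4.2. The rest of the knowledge base may relate the constants in any way, and may even equate them.

## 5 Random worlds and maximum entropy

Theorem 4.1, like the theorem it extends, holds whatever formulas are used as features and whatever is known within each block. We now ask for the best bound that holds in this generality, given the actual statistics.

A *skeleton* $H$ consists of:

- finitely many propositional variables, divided into groups $V_1,\dots,V_J$;
- propositional formulas $U$, the universal knowledge, and $E$, the evidence;
- finitely many rules $(A_r,B_r,\alpha_r)$, where $A_r$ and $B_r$ are propositional formulas, $A_r$ uses variables from a single group, and $\alpha_r\in[0,1]$ is rational.

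Each rule has a tolerance index, and we write $\tau_r$ for its tolerance. Rules may share an index. Ordinary hierarchies are skeletons with one variable in each group.

To form an *instance* of $H$, choose disjoint vocabularies $\Phi_1,\dots,\Phi_J$ that do not contain $c$. Replace each variable of $V_j$ by a formula over $\Phi_j$ with the one free variable $x$, and choose any sentence $KB_j$ over $\Phi_j$. The instance is
$$\forall x\,U(x)\ \wedge\ \bigwedge_r\big(\|B_r\mid A_r\|_x\succeq_r\alpha_r\big)\ \wedge\ E(c)\ \wedge\ \bigwedge_jKB_j .$$
It is *large* if it is eventually consistent and, for every $M$, it gives degree of belief 1 to $|E|\ge M$. The class $E$ may still be a vanishing fraction of the domain.

Let $T$ be the set of truth assignments that satisfy $U$, which we call *types*. Write $t_j$ for the restriction of a type $t$ to $V_j$. Let $a_r$ and $v_r$ be the indicator vectors on $T$ of $A_r$ and of $A_r\wedge\neg B_r$, and put
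$$g_r=v_r-(1-\alpha_r+\tau_r)\,a_r .$$
Let $C_\tau$ be the set of distributions $p$ on $T$ with $p\cdot g_r\le0$ for all $r$. These are the distributions that satisfy the rules. We call $H$ *consistent* if some type satisfies $E$ and, for every $\tau$, some everywhere positive distribution on $T$ satisfies all these inequalities strictly.

An *additive ranking* is a function on $T$ of the form
$$\kappa(t)=\sum_jh_j(t_j)+\sum_r\lambda_r\,v_r(t),$$
with arbitrary real functions $h_j$ and with all $\lambda_r\ge0$. Let $G_\tau$ consist of the $p\in C_\tau$ that equal $e^{-\kappa}$ for an additive ranking in which $\lambda_r=0$ whenever $p\cdot g_r<0$. For a propositional query $Q$, define
$$\alpha^*(Q)=\liminf_{\tau\to0}\ \inf_{p\in G_\tau}\ p(Q\mid E).$$

**Theorem 5.1:** *Let $H$ be a consistent skeleton. Every large instance $KB$ satisfies*
$$\alpha^*(Q)\ \le\ \underline{\Pr}(Q(c)\mid KB)\ \le\ \overline{\Pr}(Q(c)\mid KB)\ \le\ 1-\alpha^*(\neg Q).$$
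*There is a single large instance for which both outer inequalities are equalities, for every $Q$. The number $\alpha^*(Q)$ is algebraic, and it can be computed from $H$ and $Q$.*

**Proof:** See the appendix. ∎

For defaults the limit can be eliminated. Say that $\kappa$ *accepts* $A\to B$ if $B$ holds in every type that minimizes $\kappa$ among the types satisfying $A$.

**Corollary 5.2:** *Let $H$ be a consistent skeleton whose rules are defaults with distinct tolerance indices. Then $Q(c)$ has degree of belief 1 in every large instance if and only if every additive ranking that accepts all the defaults accepts $E\to Q$.*

**Proof:** See the appendix. ∎

Our graph is undirected, whereas the usual theories of inheritance follow links only forward. One might hope that backward steps matter only in the presence of unusual background theories. They can matter with no background theory at all.

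**Example 5.3:** Take four unary predicates and the knowledge base
$$\mathit{Bird}\to\mathit{Fly},\qquad \mathit{Bird}\to\mathit{Sing},\qquad \mathit{Penguin}\to\neg\mathit{Fly},$$
$$\forall x\,(\mathit{Penguin}(x)\Rightarrow\mathit{Bird}(x)\wedge\neg\mathit{Sing}(x)),\qquad \mathit{Bird}(c)\wedge\neg\mathit{Fly}(c).$$
The three defaults have separate tolerances. No directed path leads from $c$ to *Penguin*, so inheritance along directed paths concludes that $c$ sings. However, the appendix shows that $\underline{\Pr}(\mathit{Sing}(c)\mid KB)=0$. When the first default is far stronger than the others, almost all flightless birds are penguins. The corresponding path in our graph is $c,\ \neg\mathit{Fly},\ \mathit{Penguin},\ \neg\mathit{Sing}$. ∎

## 6 Problems

The sharpness statements in Proposition 4.7 and Theorem 5.1 concern families of knowledge bases. A particular knowledge base may support stronger conclusions. In particular, we have not characterized the conclusions of a hierarchy whose nodes are bare predicates with no background theory.

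Theorem 5.1 requires a large evidence class and reference classes that each lie within one group. Theorem 4.1 requires neither, but its condition is only sufficient, and it depends on the presentation. Neither theorem asserts that a degree of belief exists, except when the lower and upper bounds meet. For tuples, the case of two or more blocks that are not plain remains open.

## 7 Summary

Inheritance in random worlds does not require the additional information about an individual to be irrelevant. It is enough that every path arguing against the conclusion be blocked. This condition includes direct inference and the minimal-reference-class theorem of [BGHK96], and it yields chaining and preemption in arbitrary hierarchies. For large instances of a consistent skeleton, the best possible bounds can be computed exactly.

## Appendix: Proofs of results

### A.1 The path criterion

Fix a presentation, classes $\sigma,\psi_0,\varphi$, and values $N,\tau$ at which $KB$ is satisfiable. A *state* is a triple $(W,d,e)$ in which $W$ satisfies $KB$, the element $d$ satisfies $\sigma\wedge\psi_0$, and $e$ satisfies $\psi_0$. Give it the weight
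$$\mu(W,d,e)=\frac{\Pr_N^\tau(W\mid KB)}{|\sigma|\,|\psi_0|}.$$
A formula is *live* if it is true of $d$ and false of $e$. A path is live if all its literals are. Since a class is a monotone combination of its literals, every live class has a live literal.

**Lemma A.1:** $\ \mu(\neg\varphi(d))\le\mu(\neg\varphi(e))+\mu(\text{some path from }\sigma\text{ to }\neg\varphi\text{ is live}).$

**Proof:** We construct an involution that exchanges $d$ and $e$ in some of the blocks.

Say that a formula *separates* if it holds of exactly one of $d$ and $e$. Consider any triple $(W,d,e)$, not necessarily a state, in which $W$ satisfies $KB$ and $\varphi$ separates.

A link $(\psi,\theta)$ is *aligned* if one of $d,e$ satisfies both sides and the other satisfies neither. A bound or inclusion says that $|\psi\wedge\theta|$ is at least a threshold determined by $|\psi|$. Its link is *tight* if it is aligned and $|\psi\wedge\theta|-1$ is below that threshold. A link from a marked term is *tight* whenever it is aligned.

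*Tie* two separating features if they belong to the same block, occur in the same listed class, or occur on opposite sides of a tight link. The class $\varphi$ has a separating feature, and all its separating features lie in one connected component $K$ of the ties. Let $\pi$ transpose $d$ and $e$. Obtain $W'$ from $W$ by applying $\pi$ to the interpretation of each block that has a feature in $K$.

*The effect on classes.* The extension of a feature in $K$ is replaced by its image under $\pi$. Every other feature keeps its extension, because either its block is untouched or it does not separate.

Call a listed class *moved* if it has a feature in $K$. All its separating features are then in $K$, so its extension is replaced by its image under $\pi$. The other listed classes are unchanged. Consequently, each listed class keeps its size, and it separates in $W'$ if and only if it does in $W$. If it does not separate, it keeps its extension.

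*The effect on links.* Take a link $(\psi,\theta)$. If one side does not separate, or if both sides or neither side is moved, then $|\psi\wedge\theta|$ and alignment are unchanged.

In the remaining case, both sides separate and exactly one is moved, so the link is not tight. It cannot come from a marked term, since one of that term's two links would be aligned, and hence tight. There are two possibilities.

- If it is aligned in $W$, then $|\psi\wedge\theta|$ drops by one. The bound or inclusion still holds, as the link was not tight. In $W'$ the link is not aligned, so it is not tight.
- If it is not aligned in $W$, then $|\psi\wedge\theta|$ rises by one, and the bound or inclusion still holds. The link is not tight in $W'$, since the old count met the threshold.

So all bounds and inclusions hold in $W'$, and every marked term keeps both of its counts. The interpretation of each block in $W'$ is isomorphic to that in $W$, so the background sentences hold too. Hence $W'$ satisfies $KB$.

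The two worlds have the same separating features and the same tight links, and therefore the same $K$. Thus $(W,d,e)\mapsto(W',d,e)$ is an involution. It exchanges the truth values of $\varphi(d)$ and $\varphi(e)$.

*The effect on states.* Now take a state with $\neg\varphi(d)$ and $\varphi(e)$ in which no path from $\sigma$ to $\neg\varphi$ is live. The class $\psi_0$ does not separate, so its extension is unchanged. We claim that the extension of $\sigma$ is unchanged too.

Each separating feature has exactly one live literal, and the live literals of two tied features are connected by a live path. For a tie within a block or class, this follows from (G2). For a tie across a tight link $(\psi,\theta)$, either $\psi$ and $\theta$ are both live, or $\neg\psi$ and $\neg\theta$ are. Choose a live literal from each of the two live classes. These are equal or adjacent by (G1). By (G2), each is equal or adjacent to the live literal of the tied feature on its side.

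If the extension of $\sigma$ changed, then $\sigma$ would be separating and moved. As $d$ satisfies $\sigma$, it would have a live literal, and the feature of that literal would be in $K$. The class $\neg\varphi$ also has a live literal with its feature in $K$. These two literals would be connected by a live path, contrary to assumption. This proves the claim.

So $(W',d,e)$ is a state of the same weight, with $\varphi(d)$ and $\neg\varphi(e)$. Since the map is injective,
$$\mu(\neg\varphi(d)\wedge\varphi(e))\le\mu(\varphi(d)\wedge\neg\varphi(e))+\mu(\text{some path from }\sigma\text{ to }\neg\varphi\text{ is live}).$$
Add $\mu(\neg\varphi(d)\wedge\neg\varphi(e))$ to both sides. ∎

**Proof of Theorems 4.1 and 4.5:** A live path contains no complementary pair. For each literal $\ell$, we have $\mu(\ell(d))\le\mathrm{err}(\neg\ell\mid\sigma)$ and $\mu(\neg\ell(e))\le\mathrm{err}(\ell\mid\psi_0)$. If all paths from $\sigma$ to $\neg\varphi$ are blocked, the last term of Lemma A.1 is therefore at most
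$$\eta=\sum_{\ell\text{ refuted}}\mathrm{err}(\neg\ell\mid\sigma)+\sum_{\ell\text{ preempted}}\mathrm{err}(\ell\mid\psi_0).$$
The sums are finite, so $\lim_{\tau\to0}\limsup_N\eta=0$.

For Theorem 4.1, take $\sigma=c$. Then $\mu$ is a probability measure, $d$ is the denotation of $c$, and $\mu(\neg\varphi(e))\le1-\alpha$. The lemma gives the lower bound in part 1, and the estimate by $\eta$ gives the lower bound in part 2. For the upper bounds, replace $\varphi$ by $\neg\varphi$.

For part 1 of Theorem 4.5, the lemma gives
$$\mathrm{err}(\varphi\mid\sigma)\le\mathrm{err}(\psi_0\mid\sigma)+\mu(\neg\varphi(d))\le\mathrm{err}(\psi_0\mid\sigma)+\mathrm{err}(\varphi\mid\psi_0)+\eta.$$
For part 2, the total mass of $\mu$ is $m=\Pr_N^\tau(\psi_0(c)\mid KB)$, and $\mu(\neg\varphi(e))\le(1-\alpha+\tau_i)m$. Hence
$${\Pr}_N^\tau(\varphi(c)\mid KB)\ge\mu(\varphi(d))\ge(\alpha-\tau_i)m-\eta.$$
In both cases, take limits. ∎

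**Proof of Theorem 4.8:** Now $d$ and $e$ are tuples, and $\pi$ is a transposition of the set of $k$-tuples. An interpretation of a plain block is a set of tuples or a single tuple, so $\pi$ acts on it. If every block with a feature in $K$ is plain, proceed as in Lemma A.1.

Otherwise, apply $\pi$ to all the blocks that have *no* feature in $K$, each of which is plain, and exchange the names $d$ and $e$. The resulting feature extensions and the resulting pair are the images under $\pi$ of those prescribed in Lemma A.1. So all counts, all truth values of classes at the pair, and all tight links are as prescribed there.

In both cases a block that is not plain is untouched, and the marked terms keep their counts. The background sentences therefore remain true. The choice between the two operations depends only on $K$, so the map is still an involution. The remaining arguments are unchanged. ∎

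### A.2 The sharp bounds

Throughout, $H$ is consistent. For a world of an instance, let $n=(n_t)_{t\in T}$ count the elements of each type. For a vector $y$ on $T$, put $y(E)=\sum_{t\models E}y_t$ and $y(Q\mid E)=y(Q\wedge E)/y(E)$. Given the other symbols, $c$ is uniformly distributed over $E$. Hence
$${\Pr}_N^\tau(Q(c)\mid KB)=\mathbb E\,[\,n(Q\mid E)\,].\tag{1}$$

The next lemma is the standard maximum-entropy argument [Csi75, PV89, GHK94]. For a positive vector $q$, put $D(p\|q)=\sum_tp_t\log(p_t/q_t)$.

**Lemma A.2:** *Fix an instance, $\tau$, and a positive vector $q$. Suppose that the number of its worlds with counts $n$ is*
$$Z_N\exp\big(-N\,D(n/N\,\|\,q)+O(\log N)\big),$$
*uniformly over $n$ with $n/N\in C_\tau$ and $n(E)>0$, where $Z_N>0$ does not depend on $n$.*

1. *The minimizer $p^*$ of $D(\cdot\|q)$ on $C_\tau$ is unique and positive, and $n/N\to p^*$ in probability. Hence $\Pr_N^\tau(Q(c)\mid KB)\to p^*(Q\mid E)$.*
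2. *If $p\in C_\tau$ is proportional to $q\exp(-\sum_r\lambda_rg_r)$, where $\lambda_r\ge0$ and $\lambda_r\,(p\cdot g_r)=0$ for all $r$, then $p=p^*$.*

**Proof:** Uniqueness follows from strict convexity. Let $p^\circ$ be positive and satisfy the rules strictly. If $p^*$ had a zero coordinate, the derivative of $D$ from $p^*$ toward $p^\circ$ would be $-\infty$. So $p^*$ is positive.

For $0<\epsilon<1$, the point $(1-\epsilon)p^*+\epsilon p^\circ$ is positive and satisfies the rules strictly. It is therefore within $O(1/N)$ of an admissible $n/N$ for all large $N$. Thus the least admissible value of $D$ tends to $D(p^*\|q)$. Outside any neighborhood of $p^*$, the function $D$ exceeds its minimum by a positive constant. There are only polynomially many $n$, so $n/N\to p^*$ in probability. Now use (1).

For part 2, every distribution $p'$ satisfies
$$D(p'\|q)=D(p'\|p)-\sum_r\lambda_r\,(p'\cdot g_r)+\text{const}.$$
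On $C_\tau$, both $D(p'\|p)$ and $-\sum_r\lambda_r(p'\cdot g_r)$ are nonnegative, and both vanish at $p'=p$. ∎

**Proof of Theorem 5.1:** It suffices to treat the lower bound, since the upper bound is the lower bound for $\neg Q$. Steps 1–4 prove the inequality, Step 5 shows that it is attained, and Step 6 computes its value.

*Step 1: clusters.* Fix an instance, $N$ and $\tau$. Put two of its worlds in the same cluster if their restrictions to $\Phi_j$ are isomorphic for every $j$. Within a cluster, the *marginals* $\sum_{t:\,t_j=s}n_t$ are fixed, and so are the sizes $|A_r|$. Let $P$ be the polytope of nonnegative real vectors $y$ that have these marginals and satisfy
$$y\cdot v_r\le(1-\alpha_r+\tau_r)\,|A_r|\qquad\text{for all }r.$$

By symmetry, all assignments of $V_j$-values to the domain with the prescribed marginals arise from equally many $\Phi_j$-structures in the given isomorphism class. There are $N!/\prod_tn_t!$ assignments of types with counts $n$, and there are $n(E)$ choices for $c$. So, within the cluster, $n$ is distributed over the integer points of $P$ in proportion to
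$$w(n)=\frac{n(E)}{\prod_tn_t!}.$$
Let $y^*$ be the unique minimizer of $S(y)=\sum_ty_t\log y_t$ on $P$.

*Step 2: $y^*/N$ lies in the closure of $G_\tau$.* With $p^\circ$ as in Lemma A.2, put $z^\epsilon=(1-\epsilon)y^*+\epsilon Np^\circ$. Define $P_\epsilon$ like $P$, but with the marginals and the sizes $|A_r|$ taken from $z^\epsilon$. It contains the positive vector $z^\epsilon$, so the minimizer $y^\epsilon$ of $S$ on $P_\epsilon$ is positive.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold at $y^\epsilon$. They say that $-\log y^\epsilon$ is an additive ranking, with $\lambda_r=0$ for each slack rule. Thus $y^\epsilon/N\in G_\tau$.

Since $S(y^\epsilon)\le S(z^\epsilon)$, any limit point of $y^\epsilon$ as $\epsilon\to0$ lies in $P$ and has $S$-value at most $S(y^*)$. It therefore equals $y^*$.

*Step 3: uniform concentration.* Consider the real vectors $u$ whose marginals are all zero. Prescribing a weak sign for each $u_t$ and each $u\cdot v_r$ defines a rational polyhedral cone. Let $\mathcal M$ be a finite set of integer vectors that contains generators of all these cones, and put $R=1+\sum_{u\in\mathcal M}\max_t|u_t|$. Both depend only on $H$.

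Fix $0<\epsilon<1/(4|T|)$ and $M\ge1$. Put $\gamma=\epsilon/(2R)$ and $L=\lfloor\gamma M\rfloor$. Call an integer point $n\in P$ *deviant* if, for some type $t$,
$$|n_t-y^*_t|>\epsilon\Lambda,\qquad\text{where }\Lambda=\max(n_t,y^*_t,M).$$
We claim that in every cluster
$$\Pr(n\text{ is deviant})\le2|\mathcal M|\,(1+\gamma)^{-L}.\tag{2}$$

Let $n$ be deviant at $t$. Write $y^*-n$ as a nonnegative combination of generators of a cone that contains it. Some generator $u$ with $u_t\ne0$ has coefficient $\omega\ge|y^*_t-n_t|/R>2\gamma\Lambda$. In particular, $L\le\omega/2$.

The generators have compatible signs. So, for $0\le k\le\omega$, each coordinate of $n+ku$ and of $y^*-ku$ lies between the corresponding coordinates of $n$ and $y^*$. The same is true of their products with each $v_r$. Both vectors are therefore in $P$.

If $u_s>0$, then $y^*_s\ge n_s+\omega u_s>0$. If $y^*_s=0$ for some $s$ with $u_s<0$, then the derivative of $S$ at $y^*$ in direction $-u$ would be $-\infty$, which is impossible. So $y_s^*>0$ whenever $u_s\neq0$. That derivative is nonnegative and $\sum_su_s=0$, which gives
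$$\prod_{s:\,u_s\ne0}(y^*_s)^{-u_s}\ge1.$$

Now let $k$ be an integer with $1\le k\le L$. For each $s$ with $u_s\ne0$, the number $n_s+ku_s$ is positive and $(n_s+ku_s)^{-u_s}\ge(y^*_s)^{-u_s}$. For $s=t$, the numbers $n_t+ku_t$ and $y^*_t$ are at most $\Lambda$ and differ by at least $\omega/2>\gamma\Lambda$. The inequality for $t$ therefore holds with an extra factor $1+\gamma$. It follows that
$$\prod_s\frac{(n_s+(k-1)u_s)!}{(n_s+ku_s)!}\ \ge\ \prod_{s:\,u_s\ne0}(n_s+ku_s)^{-u_s}\ \ge\ 1+\gamma.$$

Also $n+Lu\ge n/2$ in each coordinate, because $n+\omega u\ge0$ and $L\le\omega/2$. Multiplying over $k$, we obtain
$$w(n+Lu)\ge\tfrac12(1+\gamma)^L\,w(n).$$
For each fixed $u$, the map $n\mapsto n+Lu$ is injective. Summing over the deviant points assigned to each $u\in\mathcal M$ proves (2).

*Step 4: the lower bound.* Suppose that $n$ is not deviant and that $n(E)\ge M$. Let $t$ satisfy $E$. If $y^*_t$ is the largest of $n_t,y^*_t,M$, then $(1-\epsilon)y^*_t\le n_t$. So in all cases $\max(n_t,y^*_t,M)\le2n(E)$. Consequently,
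$$\sum_{t\models E}|n_t-y^*_t|\le2\epsilon|T|\,n(E)<n(E).$$
Hence $y^*(E)>0$ and $|n(Q\mid E)-y^*(Q\mid E)|\le4\epsilon|T|$. By (1), (2) and Step 2,
$${\Pr}_N^\tau(Q(c)\mid KB)\ \ge\ \inf_{p\in G_\tau}p(Q\mid E)-4\epsilon|T|-2|\mathcal M|(1+\gamma)^{-L}-{\Pr}_N^\tau(|E|<M\mid KB).$$
For a large instance, let $N\to\infty$, $\tau\to0$, $M\to\infty$ and $\epsilon\to0$, in that order. This gives $\underline{\Pr}(Q(c)\mid KB)\ge\alpha^*(Q)$.

*Step 5: an instance that attains the bound.* Replace each propositional variable by its own unary predicate. For each group $j$ and each truth assignment $s$ to $V_j$, add to $\Phi_j$ a unary function $f_{j,s}$ and a unary predicate $R_{j,s}$. Let $s(x)$ say that $x$ has the values $s$. Take $KB_j$ to be the conjunction, over all $s$, of
$$\|R_{j,s}(x)\|_x\approx0\ \wedge\ \forall x\,\big(s(x)\Rightarrow R_{j,s}(f_{j,s}(x))\big).$$
Each comparison has a new tolerance index, whose tolerance we call $\rho_{j,s}$.

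Let $\rho=\rho_{j,s}<1/2$, and suppose that $m$ elements satisfy $s(x)$. The number of ways to interpret $R_{j,s}$ and $f_{j,s}$ is
$$\sum_{0\le k\le\rho N}\binom Nk\,k^mN^{N-m}.$$
The terms are nondecreasing in $k$, so the sum is within a factor $N+1$ of its last term. For large $N$, the factor $(\lfloor\rho N\rfloor/\rho N)^m$ is bounded away from zero, uniformly in $m\le N$. The sum is therefore $\rho^me^{O(\log N)}$ times a quantity independent of $m$.

By Stirling's formula, Lemma A.2 applies with $q_t=\prod_j\rho_{j,t_j}$. The instance is eventually consistent, and it is large because $p^*$ is positive.

Now take any $p\in G_\tau$, with parameters $h_j$ and $\lambda_r$. Then
$$p_t=\exp\Big(-\sum_jh_j(t_j)-\sum_r\lambda_r(1-\alpha_r+\tau_r)\,a_r(t)\Big)\cdot\exp\Big(-\sum_r\lambda_r\,g_r(t)\Big).$$
Each $a_r$ depends on one group, so the first factor is a product of positive functions of the separate $t_j$. Choose $\rho_{j,\cdot}$ proportional to the $j$th function, and as small as we please. By Lemma A.2, $\Pr_N^\tau(Q(c)\mid KB)\to p(Q\mid E)$ for these tolerances.

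Apply this to a sequence with $\tau\to0$ and $p(Q\mid E)\to\alpha^*(Q)$, letting all $\rho_{j,s}$ tend to 0 as well. We get $\underline{\Pr}(Q(c)\mid KB)\le\alpha^*(Q)$.

*Step 6: computation.* In the variables $p$, $\tau$, $e^{-h_j(s)}$ and $e^{-\lambda_r}$, the conditions defining $G_\tau$ are Boolean combinations of polynomial inequalities with rational coefficients. So $\alpha^*(Q)$ has an explicit first-order definition, without parameters, in the ordered field of real numbers. That field has effective quantifier elimination [Tar51]. Hence $\alpha^*(Q)$ is algebraic and computable. ∎

**Proof of Corollary 5.2:** By Theorem 5.1, we must show that $\alpha^*(Q)<1$ if and only if some additive ranking accepts the defaults but not $E\to Q$.

Given such a ranking $\kappa$, let $p^b$ be the distribution proportional to $e^{-b\kappa}$, for $b>0$. If some type violates rule $r$, put $\tau_r=p^b(\neg B_r\mid A_r)$. Otherwise put $\tau_r=1/b$ and take $\lambda_r=0$. Then $p^b\in G_\tau$, and $\tau\to0$ as $b\to\infty$. Since $p^b(\neg Q\mid E)\ge1/|T|$, we get $\alpha^*(Q)<1$.

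Conversely, suppose that $p^i\in G_{\tau^i}$, that $\tau^i\to0$, and that $p^i(\neg Q\mid E)\ge\delta>0$. Put $\kappa^i=-\log p^i$. Passing to a subsequence, we may fix a most probable type $t^r$ in each $A_r$, and a most probable type $t^0$ in $E\wedge\neg Q$. Consider the following linear system in the parameters of an additive ranking:
$$\kappa(s)-\kappa(t^r)\ge1\quad(s\models A_r\wedge\neg B_r),\qquad\qquad \kappa(s)-\kappa(t^0)\ge0\quad(s\models E).$$
Any solution accepts the defaults but not $E\to Q$.

Suppose there is no solution. By Farkas' lemma, some nonnegative combination of the left sides, with positive weight on an inequality of the first kind, is nonpositive on every additive ranking. Evaluate it at $\kappa^i$. The left sides of the first kind tend to infinity, since $p^i(s)\le\tau^i_r|T|\,p^i(t^r)$. Those of the second kind are bounded below, since $p^i(s)\le|T|\,p^i(t^0)/\delta$. This is a contradiction. ∎

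**Proof for Example 5.3:** Let $0<\epsilon<1/2$, and put $a=\epsilon^{2/\epsilon}$ and $z=(1-\epsilon)/(a\epsilon)$. Give the six types of bird the following weights.

| | flies | does not fly |
|---|---|---|
| singing non-penguin | $1$ | $a$ |
| silent non-penguin | $\epsilon$ | $a\epsilon$ |
| penguin | $\epsilon z^{\epsilon-1}$ | $a\epsilon z^{\epsilon}$ |

Let $\tau_1$ and $\tau_2$ be the resulting fractions of birds that do not fly and that do not sing. Let $\tau_3=\epsilon$, which is the fraction of penguins that fly. Give each of the four types of non-bird the weight $a^{\tau_1}\epsilon^{\tau_2}$, and normalize to obtain a positive distribution $p$.

As $\epsilon\to0$, every weight in the table other than 1 tends to 0. So $\tau\to0$. This also shows that the skeleton is consistent.

The distribution $p$ is proportional to $a^{g_1}\epsilon^{g_2}z^{-g_3}$, where $a,\epsilon,z^{-1}<1$, and it meets all three constraints with equality. By Lemma A.2 with $q\equiv1$,
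$$\lim_{N\to\infty}{\Pr}_N^\tau(\mathit{Sing}(c)\mid KB)=p(\mathit{Sing}\mid\mathit{Bird}\wedge\neg\mathit{Fly})\le\frac{a}{a\epsilon z^\epsilon}\le\frac{a^\epsilon}{\epsilon}=\epsilon.$$
Let $\epsilon\to0$. ∎
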